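# A note on sharp minimax bounds for smooth patterns in a shifted curves model: the cost of averaging the curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much can be gained over the block thresholding estimator of Chesneau and Fadili (2009). The data are $n$ randomly shifted curves with noise level $\epsilon$, and the known shift density has Fourier coefficients of order $|\ell|^{-\delta}$, $\delta>1$. For fixed $\epsilon$ and Sobolev smoothness $s>\delta-1/2$, we prove an asymptotically exact lower bound in the neighborhood of every pattern, and we attain it adaptively. When the density has a single singular point, of power type, this bound is Pinsker's with $n$ replaced by $n(1+\chi^2)$, for an explicit divergence $\chi^2$. Estimators based on the mean curve, including block thresholding, cannot obtain this gain. We also find the order of the minimax risk for all $n$ and $\epsilon\le1$ over Besov balls with $2\le p<\infty$ and $s\ge\delta+1/2$, provided $\delta>3/2$ and both the density and the first Fourier coefficient of the pattern are bounded away from zero. There the effective noise variance is $\epsilon^3/n$, against $\epsilon^2/n$ for the mean curve.

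**Keywords** Mean pattern estimation · Deconvolution · Minimax lower bounds · Pinsker constant · Block thresholding

## 1 Introduction

### 1.1 Model and motivation

The data are $n$ curves
$$dY_m(t)=f(t-\tau_m)\,dt+\epsilon\,dW_m(t),\qquad t\in[0,1],\quad m\in\{1,\dots,n\}.\tag{1}$$
The pattern $f$ is real, one-periodic and unknown. The $W_m$ are standard Brownian motions, the unobserved shifts $\tau_m$ have a known density $g$ on the circle, and all of these are independent. The level $\epsilon>0$ is known. The risk of an estimator is $\mathbb E_f\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $\mathbb L^2([0,1])$.

Let the Fourier coefficients of $g$ be of order $|\ell|^{-\delta}$, and set
$$d=2\delta+1 .$$
Bigot and Gadat (2010) observed that the mean curve $\bar Y=n^{-1}\sum_mY_m$ is a noisy version of $f*g$. They proved a lower bound of order $n^{-2s/(2s+d)}$ over Besov balls $B^s_{p,r}(M)$ for $s>2\delta+1$, and reached it up to a logarithm. Chesneau and Fadili (2009) removed the logarithm for $p\ge2$ with a block James–Stein estimator, BlockJS. Bigot, Gadat and Marteau (2010) proved oracle inequalities for spectral cut-off applied to $\bar Y$.

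BlockJS has two features that these rates do not account for. First, it uses the data only through $\bar Y$. Second, its threshold corresponds to the noise variance $(\epsilon\vee C_*)^2/n$, where $C_*$ is a known bound on the Fourier coefficients of $f$, so that the threshold stops decreasing once the curves are clean enough. We ask what is lost by averaging, and what the correct noise variance is.

### 1.2 Contribution

For fixed $\epsilon$ and $s>\delta-1/2$, Theorem 1 gives the minimax risk up to a factor $1+o(1)$ near every pattern of Sobolev smoothness $s$. One estimator attains it without knowing the smoothness, the radius or $C_*$.

Theorem 2 evaluates this risk when $g$ has a single singular point of power type, as the Laplace density in Chesneau and Fadili (2009) does. The sample is then worth the mean of $n(1+\chi^2)$ curves, where $\chi^2$ is the divergence between an unshifted curve and a randomly shifted one. Averaging is therefore inefficient near every nonconstant pattern. An example shows that the gain is not determined by the moduli of the Fourier coefficients of $g$.

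When $\epsilon$ may decrease with $n$, the gain affects the rate. Under the additional assumptions listed in the abstract, Theorem 3 shows that the minimax risk is of order
$$\frac1n+\min\Big\{\Big(\frac{\epsilon^2}{\log(e/\epsilon)}\Big)^{s},\Big(\frac{\epsilon^3}{n}\Big)^{2s/(2s+d)}\Big\}.$$

To our knowledge, neither an exact constant nor this joint rate has been published for (1). Bigot and Gendre (2013) study alignment followed by averaging, with a loss that is invariant under shifts. In multi-reference alignment, Abbe et al. (2019) and Dou, Fan and Zhou (2024) also go beyond the mean curve, for finite-dimensional signals recovered up to a shift.

Several of our tools are classical. The benchmark is that of Pinsker (1980), localized as in Golubev (1991) and Dalalyan (2007). The van Trees route to it is described by Gill and Levit (1995). Sharp adaptation by blocks in inverse problems is due to Cavalier and Tsybakov (2002). Our weights are those of the likelihood method of Sigworth (1998), used as in regression calibration (Carroll et al. 2006). The main new step, Proposition 1, bounds the information that the high frequencies of a curve carry about its shift.

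We make no claim for $s\le\delta-1/2$, or about the logarithmic factor of BlockJS for $p<2$.

### 1.3 Paper organization

Section 2 defines the function classes. Section 3 gives the assumptions on $g$ and the quantities that govern the risk. The estimator is built in Section 4. Section 5 contains the results and Section 6 the proofs.

## 2 Sobolev and Besov balls

Put $e_\ell(t)=e^{-2i\pi\ell t}$. For a real periodic function $h$, let $h_\ell=\int_0^1he_\ell$, let $h^t=h(\cdot-t)$, and let $\Pi_Kh$ be the projection of $h$ on the frequencies $|\ell|\le K$. The coefficients of $f$ are written $\theta_\ell$.

### 2.1 Sobolev balls

Let $|h|_s^2=h_0^2+2\sum_{\ell\ge1}\ell^{2s}|h_\ell|^2$. For a center $f_0$ with $|f_0|_s<\infty$, set
$$W^s(f_0,M)=\{f;\ |f-f_0|_s\le M\}.$$

### 2.2 Besov balls

$B^s_{p,r}(M)$ is the ball of radius $M$ for the usual Besov sequence norm in a periodized Meyer basis. We need only two standard facts, valid for $p\ge2$ (see Meyer 1992):

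- on $B^s_{p,r}(M)$ we have $\|f-\Pi_Nf\|\le CN^{-s}$, and $|f|_{s'}$ is bounded for each $s'<s$;
- a trigonometric polynomial $h$ of degree at most $2N$ has Besov norm at most $CN^s\|h\|_{\mathbb L^p}$.

## 3 Preliminaries

### 3.1 Assumptions on the density $g$

Let $\gamma_\ell=\mathbb E\,e_\ell(\tau_1)$. Throughout, we make the assumption of Chesneau and Fadili (2009): for some $\delta>1$,
$$c(1+|\ell|^\delta)^{-1}\le|\gamma_\ell|\le C(1+|\ell|^\delta)^{-1},\qquad\ell\in\mathbb Z.\tag{$A_g$}$$
In particular $g$ is continuous. For Theorem 2 only, we add
$$\ell^\delta\gamma_\ell\to\Gamma\in\mathbb C\setminus\{0\}\quad\text{as }\ell\to+\infty.\tag{$A_g'$}$$
This is what we mean by a single singular point of power type. The point is placed at $0$, which can always be arranged by translating the data.

### 3.2 Reformulation as a regression with hidden design

The coefficients $c_{m,\ell}=\int e_\ell\,dY_m$ satisfy
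$$c_{m,\ell}=\theta_\ell\,e_\ell(\tau_m)+\epsilon z_{m,\ell},\tag{2}$$
where the $z_{m,\ell}$, $\ell\ge1$, are independent standard complex Gaussian variables. We write $\hat c_\ell=n^{-1}\sum_mc_{m,\ell}$, and drop the index $m$ when considering one curve. Using $\hat c_\ell/\gamma_\ell$ amounts to replacing the regressor $e_\ell(\tau_m)$ by its mean. We shall use its posterior mean.

Let $P_f$ be the law of one curve, so that $P_0$ is the law of pure noise. Set
$$L(f)=\exp\Big(\epsilon^{-2}\!\int f\,dY-\frac{\|f\|^2}{2\epsilon^2}\Big),\qquad A_\ell(f)=\int_0^1e_\ell(t)L(f^t)g(t)\,dt .$$
Then $dP_f/dP_0=A_0(f)$. Define
$$w_\ell(f)=\frac{A_\ell(f)}{A_0(f)}=\mathbb E_f\big(e_\ell(\tau)\mid Y\big),\qquad\kappa_\ell(f)=\mathbb E_f|w_\ell(f)|^2 .$$
Since $w_\ell(\Pi_Kf)=\mathbb E_f(e_\ell(\tau)\mid c_0,\dots,c_K)$, Jensen's inequality gives
$$|\gamma_\ell|^2=\kappa_\ell(0)\le\kappa_\ell(\Pi_Kf)\le\kappa_\ell(f)\le1.\tag{3}$$
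With $\lambda_\ell(T)=(1-(\ell/T)^s)_+$, our benchmark is
$$R_n(f)=\min_{T>0}\Big\{M^2T^{-2s}+\frac{2\epsilon^2}{n}\sum_{\ell\ge1}\frac{\lambda_\ell(T)^2}{\kappa_\ell(f)}\Big\}.\tag{4}$$
Thus $R_n(0)$ is Pinsker's bound for Gaussian deconvolution with kernel $g$ and noise variance $\epsilon^2/n$, and $R_n(f)\le R_n(0)$.

## 4 The estimator

Let $K=\lceil\log n\rceil$ and $n_0=\lceil n/K\rceil$. The pilot $\tilde f$ is the trigonometric polynomial of degree $K$ with coefficients $(n_0\gamma_\ell)^{-1}\sum_{m\le n_0}c_{m,\ell}$. For $m>n_0$, let $w_{m,\ell}$ be $w_\ell(\tilde f)$ evaluated at the curve $Y_m$. Set
$$S_\ell=\sum_{m>n_0}|w_{m,\ell}|^2,\qquad y_\ell=S_\ell^{-1}\sum_{m>n_0}\overline{w_{m,\ell}}\,c_{m,\ell}.$$
The blocks are the sets $B=\{jK^4,\dots,(j+1)K^4-1\}$ with $1\le j\le n^{1/d}$. For $\ell$ in a block $B$, put
$$\hat\theta_\ell=y_\ell\Big(1-\frac{(1+1/K)V_B}{\sum_{k\in B}|y_k|^2}\Big)_+,\qquad V_B=\sum_{k\in B}\frac{\epsilon^2}{S_k}.\tag{5}$$
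Put $\hat\theta_\ell=\hat c_\ell/\gamma_\ell$ for $0\le\ell<K^4$, and $\hat\theta_\ell=0$ beyond the last block. The estimator $\hat f_n$ is the real function with these coefficients, projected on the ball $\{\|f\|\le K\}$. If some $S_\ell$ vanishes, we set $\hat f_n=0$.

The construction uses only $g$ and $\epsilon$. It differs from BlockJS in the weighting of the curves, in the use of frequency blocks, and in a threshold constant that tends to one.

## 5 Main results

### 5.1 Minimax theorem

**Theorem 1** *Assume $(A_g)$. Fix $\epsilon>0$, $s>\delta-1/2$, $M>0$ and $f_0$ with $|f_0|_s<\infty$. Then $R_n(f)\asymp n^{-2s/(2s+d)}$ uniformly on $W^s(f_0,M)$, and the following statements hold.*

*(i) For every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{f\in W^s(f_0,M),\ \|f-f_0\|\le\eta}\frac{\mathbb E_f\|\hat f-f\|^2}{R_n(f)}\ge1 .$$

*(ii) The estimator of Section 4 satisfies*
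$$\limsup_{n\to\infty}\ \sup_{f\in W^s(f_0,M)}\frac{\mathbb E_f\|\hat f_n-f\|^2}{R_n(f)}\le1 .$$

*(iii) If the infimum is restricted to functions of $\bar Y$, then (i) holds with $R_n(0)$ in place of $R_n(f)$.*

*(iv) The minimax risk over $W^s(0,M)$ is $(1+o(1))R_n(0)$.*

So, for these $s$ and fixed $\epsilon$, the rate of BlockJS over Sobolev balls cannot be improved in any neighborhood. The room for improvement is in the constant. By (iv), the loss due to averaging is invisible in the global minimax risk, which is driven by patterns close to a constant.

Both bounds rest on the next inequality. For a function $h$, define $b_k(h)$ by
$$\exp\big(9\epsilon^{-2}\langle h,h^t\rangle\big)=\sum_{k\in\mathbb Z}b_k(h)e_k(t).$$

**Proposition 1** *Let $\epsilon>0$, $K\ge0$, $f\in\mathbb L^2$, $h=f-\Pi_Kf$ and $\rho=\|h\|^2/\epsilon^2$. For every $\ell$,*
$$\kappa_\ell(f)\le e^{3\rho/2}\sum_{k\in\mathbb Z}b_k(h)\,\kappa_{\ell+k}(\Pi_Kf).$$

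### 5.2 On the effective number of curves

Let $Q_f$ be the law of the unshifted curve $f\,dt+\epsilon\,dW$, and set
$$\kappa_*(f)=1+\chi^2(Q_f,P_f)=\mathbb E_0\frac{L(f)^2}{A_0(f)}.$$

**Theorem 2** *In the setting of Theorem 1, assume also $(A_g')$. Uniformly on $W^s(f_0,M)$, as $n\to\infty$,*
$$R_n(f)\sim\frac{2s+d}{d}\,M^2\left(\frac{2s}{(s+d)(2s+d)M^2|\Gamma|^2}\cdot\frac{\epsilon^2}{n\,\kappa_*(f)}\right)^{2s/(2s+d)}.\tag{6}$$
*The function $\kappa_*$ is continuous on $\mathbb L^2$, and $\kappa_*(f)>1$ unless $f$ is constant. If $|f|_1<\infty$, the smallest period of $f$ is one and $g(0)>0$, then*
$$\kappa_*(f)\sim\frac{\|f'\|}{2\sqrt\pi\,g(0)\,\epsilon}\qquad\text{as }\epsilon\to0.\tag{7}$$

Consequently, on small neighborhoods of $f_0$, any estimator based on $\bar Y$ asymptotically loses a factor of at least $\kappa_*(f_0)^{2s/(2s+d)}$. This covers BlockJS with any deterministic threshold and block length.

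*Example.* For $\sigma>0$, let $g_1$ and $g_2$ be the periodizations of the Laplace density $(2\sigma)^{-1}e^{-|t|/\sigma}$ and of the Gamma density $\sigma^{-2}te^{-t/\sigma}\mathbf 1_{t>0}$. Their Fourier coefficients are
$$(1+4\pi^2\sigma^2\ell^2)^{-1}\qquad\text{and}\qquad(1+2i\pi\sigma\ell)^{-2}.$$
These have equal moduli for every $\ell$, so the two Gaussian deconvolution problems are equivalent. Both densities satisfy $(A_g')$ with $\delta=2$. However,
$$g_1(0)=\frac{\coth(1/(2\sigma))}{2\sigma},\qquad g_2(0)=\frac1{4\sigma^2\sinh^2(1/(2\sigma))}.$$
By (7), the ratio of the effective numbers of curves tends to $\sigma\sinh(1/\sigma)$ as $\epsilon\to0$. For $\sigma=0.1$, one curve with Gamma shifts is then worth about $1100$ curves with Laplace shifts.

### 5.3 On the effective noise level

Formulas (6) and (7) suggest the variance $\epsilon^3/n$, but they take the limits in $n$ and $\epsilon$ one after the other. The next result is uniform in both.

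**Theorem 3** *Assume $(A_g)$ with $\delta>3/2$, and $\inf g>0$. Let $p\in[2,\infty)$, $r\in[1,\infty)$, $s\ge\delta+1/2$ and $M>0$. Let $a>0$ be so small that all translates of $2a\cos(2\pi t)$ lie in $B^s_{p,r}(M/2)$, and set*
$$\mathcal F=\{f\in B^s_{p,r}(M);\ |\theta_1|\ge a\}.$$
*Then, with constants independent of $n\ge1$ and $\epsilon\in(0,1]$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\asymp\frac1n+\min\Big\{\Big(\frac{\epsilon^2}{\log(e/\epsilon)}\Big)^{s},\Big(\frac{\epsilon^3}{n}\Big)^{2s/(2s+d)}\Big\},\tag{8}$$
$$\inf_{\hat f=\hat f(\bar Y)}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\asymp\frac1n+\Big(\frac{\epsilon^2}{n}\Big)^{2s/(2s+d)}.\tag{9}$$

For instance, if $\epsilon=n^{-1/(2s)}$, the optimal rate is the parametric rate $1/n$, while no function of $\bar Y$ does better than $n^{-(2s+2)/(2s+2\delta+1)}$. The estimator that we use for (8) depends on $s$ and $a$.

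## 6 Proofs

The constants $c$ and $C$ may change from line to line. They may depend on $\epsilon$ in Sections 6.2, 6.4 and 6.5 only. We write $\|\cdot\|_{(q)}$ for the norm of $\mathbb L^q(P_0)$.

### 6.1 Proof of Proposition 1

We use the following case of hypercontractivity.

**Lemma 1 (Nelson 1973)** *Let $\mathcal T$ be the Ornstein–Uhlenbeck operator with correlation $1/3$ under $P_0$, so that $\mathcal TL(3h)=L(h)$. Then $\|\mathcal TF\|_{(10)}\le\|F\|_{(2)}$.*

This also holds for complex $F$, since $|\mathcal TF|\le\mathcal T|F|$. We have $\mathbb E_0L(3h^t)L(3h^u)=\sum_kb_k(h)e_k(t-u)$. Hence, for any finite complex measure $\nu$,
$$\Big\|\int L(h^t)\,\nu(dt)\Big\|_{(10)}^2\le\sum_kb_k(h)\Big|\int e_k\,d\nu\Big|^2.\tag{10}$$
Let $\rho=\|h\|^2/\epsilon^2$. For a probability measure $\mu$ and $q\ge1$, Jensen's inequality and the lognormal moments give
$$\Big\|\Big(\int L(h^t)\,\mu(dt)\Big)^{\pm1}\Big\|_{(q)}\le e^{(q+1)\rho/2}.\tag{11}$$

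Now take $h=f-\Pi_Kf$ and condition on $X=(c_0,\dots,c_K)$. Let $\mu$ be the conditional law of $\tau$, so that $\int e_k\,d\mu=w_k(\Pi_Kf)$. Put $H_\ell=\int e_\ell(t)L(h^t)\mu(dt)$. The remaining coefficients of the curve have conditional density $H_0$ with respect to pure noise, and $w_\ell(f)=H_\ell/H_0$. Integrating over these coefficients and using (10) and (11), we get
$$\mathbb E_f\big(|w_\ell(f)|^2\mid X\big)=\mathbb E_0\frac{|H_\ell|^2}{H_0}\le\|H_0^{-1}\|_{(2)}\|H_\ell\|_{(4)}^2\le e^{3\rho/2}\sum_kb_k(h)|w_{\ell+k}(\Pi_Kf)|^2.$$
It remains to take expectations. $\square$

*Properties of $b_k(h)$.* This sequence equals $\sum_{j\ge0}9^ju^{*j}/j!$, where $u_k=|h_k|^2/\epsilon^2$ has sum $\rho$. It follows that
$$\sum_kb_k=e^{9\rho},\qquad0\le b_k-\mathbf 1_{k=0}\le9e^{9\rho}\max_ju_j.\tag{12}$$
If $h$ has degree at most $K$, only the terms with $j>x/K$ charge $\{|k|>x\}$. Hence
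$$\sum_{|k|>x}b_k\le e^{9e\rho}e^{-x/K}.\tag{13}$$
Finally, $|k_1+\dots+k_j|^{2s}\le j^{2s}\sum_i|k_i|^{2s}$ shows that $\sum_k|k|^{2s}b_k$ is bounded when $|h|_s/\epsilon$ is bounded. In that case
$$\sum_{|k|>x}b_k\le Cx^{-2s}.\tag{14}$$

### 6.2 Two lemmas on the posterior coefficients

**Lemma 2** *Let $f,\tilde f$ be trigonometric polynomials of degree at most $K$, $K\ge1$, with norms at most $R$. For $\ell\ge K^3$, and with $C$ independent of $K$,*
$$\mathbb E_f|w_\ell(\tilde f)|^8\le C\ell^{-8\delta},\qquad\mathbb E_f|w_\ell(\tilde f)-w_\ell(f)|^2\le C\ell^{-2\delta}\big(\|\tilde f-f\|^2+e^{-K}\big).$$
*In particular $\kappa_\ell(f)\asymp\ell^{-2\delta}$ for $\ell\ge K^3$. Moreover $\sum_{k\in\mathbb Z}\kappa_k(f)\le C$.*

*Proof.* For $\ell\ge K^3$ we have $e^{-\ell/(2K)}\le e^{-\ell^{2/3}/2}\le C\ell^{-2\delta}e^{-K}$. Apply (10) with $\nu=e_\ell g\,dt$, split the sum at $|k|=\ell/2$ and use (13). This gives $\|A_\ell(f)\|_{(10)}\le C\ell^{-\delta}$, and likewise for $\tilde f$.

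Under $P_0$, the process $t\mapsto L(3\tilde f^{\,t})-L(3f^t)$ is stationary. Its spectral weights $\tilde b_k$ satisfy $\tilde b_k\le2b_k(f)+2b_k(\tilde f)$. Differentiating $L$ along the segment from $3f$ to $3\tilde f$ gives
$$\sum_k\tilde b_k=\|L(3\tilde f)-L(3f)\|_{(2)}^2\le C\|\tilde f-f\|^2.\tag{15}$$
By Lemma 1,
$$\|A_\ell(\tilde f)-A_\ell(f)\|_{(10)}^2\le\sum_k\tilde b_k|\gamma_{\ell+k}|^2\le C\ell^{-2\delta}\big(\|\tilde f-f\|^2+e^{-K}\big),$$
and $\|A_0(\tilde f)-A_0(f)\|_{(10)}\le C\|\tilde f-f\|$. All moments of $A_0^{\pm1}$ are bounded, by (11). The first two claims now follow from Hölder's inequality and the identity
$$w_\ell(\tilde f)-w_\ell(f)=\frac{A_\ell(\tilde f)-A_\ell(f)}{A_0(\tilde f)}+\frac{A_\ell(f)\,(A_0(f)-A_0(\tilde f))}{A_0(f)A_0(\tilde f)}.$$
The lower bound on $\kappa_\ell$ is (3). By Parseval's formula, $\sum_k\kappa_k(f)=\int g(t)^2\,\mathbb E_0\big(L(f^t)^2/A_0(f)\big)dt\le C$. $\square$

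**Lemma 3** *In the setting of Theorem 1, let $N=n^{1/(2s+d)}$, $K=\lceil\log n\rceil$ and $\kappa_\ell^\circ=\kappa_\ell(\Pi_Kf)$. Let $T$ attain the minimum in (4). Uniformly on $W^s(f_0,M)$, we have $T\asymp N$, $R_n(f)\asymp N^{-2s}$ and*
$$M^2T^{-2s}+\frac{2\epsilon^2}n\sum_{\ell\ge1}\frac{\lambda_\ell(T)^2}{\kappa_\ell^\circ}\le(1+o(1))R_n(f).\tag{16}$$
*In particular $R_n(\Pi_Kf)\sim R_n(f)$.*

*Proof.* Since $R_n(f)\le R_n(0)\le CN^{-2s}$, we have $T\ge cN$. Let $h=f-\Pi_Kf$, for which $\rho\to0$ uniformly. Fix $\alpha\in(0,1)$. For $n$ large and $\alpha T\le\ell\le T$, Proposition 1, (12) and Lemma 2 give
$$\kappa_\ell(f)\le e^{3\rho/2}\Big(\kappa_\ell^\circ+C(e^{9\rho}-1)\ell^{-2\delta}+\sum_{|k|>\alpha T/2}b_k(h)\kappa^\circ_{\ell+k}\Big).$$
By (14) and the last claim of Lemma 2, the sum over $\ell$ of the third term is at most $C(\alpha T)^{-2s}$. This is $o(T^{1-2\delta})$ because $s>\delta-1/2$. Therefore
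$$\sum_{\alpha T\le\ell\le T}(\kappa_\ell(f)-\kappa_\ell^\circ)=o(T^{1-2\delta}).$$
Since $\kappa_\ell(f)\ge\kappa_\ell^\circ\ge c\ell^{-2\delta}$, it follows that
$$\sum_{1\le\ell\le T}\Big(\frac1{\kappa_\ell^\circ}-\frac1{\kappa_\ell(f)}\Big)\le C(\alpha T)^d+o(T^d).$$
As $\alpha$ is arbitrary, the left side is $o(T^d)$. On the other hand, $\sum_\ell\lambda_\ell(T)^2/\kappa_\ell^\circ\ge cT^d$ by Lemma 2. This proves (16) and $R_n(f)\ge c(T^{-2s}+T^d/n)$, and the other claims follow. $\square$

### 6.3 A bound on the Bayes risk

**Lemma 4 (van Trees; see Gill and Levit 1995)** *In a smooth parametric model, give the coordinates of the parameter independent priors with smooth, compactly supported densities. The Bayes quadratic risk for one coordinate is at least $1/(J_1+J_2)$. Here $J_1$ is the Fisher information of its prior, and $J_2$ is the prior mean of the Fisher information of the data for that coordinate.*

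Let $f_1$ have degree at most $K$, and let $S$ be a finite set of integers larger than $K$. Our priors have the form $f=f_1+h$, where $h$ is real, has its positive frequencies in $S$, and
$$h_\ell=\sqrt{v_\ell/2}\,(\xi_\ell+i\xi'_\ell),\qquad\ell\in S.\tag{17}$$
The $\xi_\ell,\xi'_\ell$ are i.i.d. with a smooth, symmetric, compactly supported density of variance one and finite Fisher information $J$. By smoothly truncating the normal density, $J$ can be taken arbitrarily close to one.

**Lemma 5** *Suppose that $\|h\|^2\le\rho\epsilon^2$ and $\max_\ell|h_\ell|^2\le\beta\epsilon^2$ almost surely, with $\rho\le1$. Let $D=\sum_{k\in\mathbb Z}\kappa_k(f_1)$. There is an absolute constant $C$ such that every estimator satisfies, for $\ell\in S$,*
$$\mathbb E|\hat\theta_\ell-\theta_\ell|^2\ge\Big(\frac J{v_\ell}+\frac n{\epsilon^2}\big(e^\rho\sqrt{\kappa_\ell(f_1)}+C\sqrt{\beta D}\big)^2\Big)^{-1}.\tag{18}$$
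*Without any restriction on the size of $h$, every function of $\bar Y$ satisfies*
$$\mathbb E|\hat\theta_\ell-\theta_\ell|^2\ge\Big(\frac J{v_\ell}+\frac{n|\gamma_\ell|^2+1}{\epsilon^2}\Big)^{-1}.\tag{19}$$

*Proof.* The scores of one curve for $\operatorname{Re}\theta_\ell$ and $\operatorname{Im}\theta_\ell$ are the real and imaginary parts of
$$Z=2\epsilon^{-2}\big(c_\ell\overline{w_\ell(f)}-\theta_\ell\big).$$
Let $w^-$ be the conditional mean of $e_\ell(\tau)$ given all the $c_k$ with $k\ge0$, $k\ne\ell$. Observing $c_\ell$ as well tilts the conditional law of $\tau$ by a factor $e^G$, where $|G|\le2|\theta_\ell||c_\ell|/\epsilon^2$. Under the tilt $e^{xG}$, the derivative in $x$ of the mean of $e_\ell(\tau)$ is its covariance with $G$. Hence
$$|w_\ell(f)-w^-|\le2|\theta_\ell||c_\ell|/\epsilon^2.$$
Moreover $\mathbb E_f|c_\ell w^-|^2=(\epsilon^2+|\theta_\ell|^2)\mathbb E_f|w^-|^2$ and $\mathbb E_f|w^-|^2\le\kappa_\ell(f)$. Also $\mathbb E_f|c_\ell|^4\le7\epsilon^4$, since $|\theta_\ell|\le\epsilon$. Thus
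$$\frac\epsilon2\big(\mathbb E_f|Z|^2\big)^{1/2}\le\sqrt{\kappa_\ell(f)}+8\sqrt\beta\le e^\rho\sqrt{\kappa_\ell(f_1)}+C\sqrt{\beta D},$$
where the last step uses Proposition 1, (12) and $D\ge1$. Apply Lemma 4 to both real coordinates and use $1/x+1/y\ge4/(x+y)$. This gives (18).

For (19), reveal the shifts together with $\bar Y$. Given the shifts, $\hat c_\ell$ is Gaussian with mean $\theta_\ell\hat\gamma_\ell$ and variance $\epsilon^2/n$, where $\hat\gamma_\ell=n^{-1}\sum_me_\ell(\tau_m)$. Since $\mathbb E|\hat\gamma_\ell|^2\le|\gamma_\ell|^2+1/n$, Lemma 4 applies in the same way. $\square$

### 6.4 Proof of Theorem 1

The order of $R_n(f)$ is given by Lemma 3. We keep the notation $N=n^{1/(2s+d)}$.

**The lower bounds.** Fix $\alpha,\alpha'\in(0,1)$. Choose a fixed $K$ such that $f_1=\Pi_Kf_0$ satisfies $|f_0-f_1|_s\le\min(\alpha M,\eta)/2$. By Lemma 2, $\kappa_\ell(f_1)\asymp\ell^{-2\delta}$. So $R_n(f_1)\asymp N^{-2s}$, and its minimizer $T$ is of order $N$. Put
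$$\sigma_\ell^2=\frac{\epsilon^2}{n\kappa_\ell(f_1)},\qquad v_\ell^*=\sigma_\ell^2\big((T/\ell)^s-1\big)_+ .$$
The first-order condition in (4) yields Pinsker's identities
$$2\sum_\ell\ell^{2s}v_\ell^*=M^2,\qquad R_n(f_1)=2\sum_{1\le\ell<T}\big(1/v_\ell^*+1/\sigma_\ell^2\big)^{-1}.$$

Use the prior (17) with $S=\{\ell;\ \alpha'T\le\ell<T\}$, $v_\ell=(1-\alpha)^2v_\ell^*$ and $J\le1+\alpha$. Then $v_\ell=O(N^{-2s-1})$. We may therefore take $\rho=O(N^{-2s})$ and $\beta D=O(N^{-2s-1})=o(N^{-2\delta})$. By (18), the Bayes risk is at least
$$(1-o(1))\frac{(1-\alpha)^2}{1+\alpha}\big(1-C\alpha'^{\,d}\big)R_n(f_1),\tag{20}$$
where $C$ does not depend on $\alpha'$.

The variable $|h|_s^2$ is a sum of $O(N)$ independent terms of size $O(1/N)$, and its mean is at most $(1-\alpha)^2M^2$. So, with probability tending to one, $f\in W^s(f_0,M)$ and $\|f-f_0\|\le\eta$. The prior is carried by an $\mathbb L^2$ ball of radius $O(N^{-s})$, and projecting an estimator on this ball reduces its loss. The exceptional event thus contributes $o(N^{-2s})$ to the Bayes risk.

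By (3), $R_n(f)\le R_n(f_1)$ on the support of the prior. Letting $n\to\infty$, then $\alpha'\to0$, then $\alpha\to0$ proves (i).

For (iii), repeat the argument with $\sigma_\ell^2=\epsilon^2/(n|\gamma_\ell|^2)$, the minimizer for $R_n(0)$, and (19). Here $n|\gamma_\ell|^2\to\infty$ uniformly on $S$.

If $f_0=0$, then $f_1=0$ and (20) gives the lower bound in (iv). The upper bound in (iv) will follow from (ii), since $R_n(f)\le R_n(0)$.

**The upper bound.** We start with a deterministic property of the rule (5).

**Lemma 6** *Let $y=\mu+\zeta$ be complex vectors, $V>0$ and $0<u\le1/4$. Suppose that*
$$\big|\|\zeta\|^2-V\big|\le uV,\qquad|\langle\mu,\zeta\rangle|\le u\|\mu\|\sqrt V.\tag{21}$$
*Then $\hat\lambda=(1-(1+u)V/\|y\|^2)_+$ satisfies*
$$\|\hat\lambda y-\mu\|^2\le(1+Cu)\min_{\lambda}\big\{(1-\lambda)^2\|\mu\|^2+\lambda^2V\big\}.$$

*Proof.* Normalize so that $V=1$. Put $x=\|\mu\|^2$ and $\lambda^*=x/(1+x)$, so that the minimum equals $\lambda^*$. By (21),
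$$\|\hat\lambda y-\mu\|^2\le(1+2u)\big((1-\hat\lambda)^2x+\hat\lambda^2\big)=(1+2u)\big(\lambda^*+(1+x)(\hat\lambda-\lambda^*)^2\big).$$
It suffices to show that $(1+x)|\hat\lambda-\lambda^*|\le6\sqrt{ux}$. From $|\|y\|^2-1-x|\le2u(1+x)$ we get $(1+x)|\hat\lambda-\lambda^*|\le6u$, which settles the case $x\ge u$. If $x<u$, both $\hat\lambda$ and $\lambda^*$ lie between $0$ and $x+2u\sqrt x\le2\sqrt{ux}$. $\square$

We now use the notation of Section 4 and Lemma 3. All estimates are uniform on $W^s(f_0,M)$. Let $\ell_*\asymp K^4n^{1/d}$ be the last index of the last block.

The weights depend only on the pilot and on frequencies at most $K$. Condition on these and on the shifts. For $\ell$ in the blocks, $y_\ell=\mu_\ell+\zeta_\ell$, where the $\zeta_\ell$ are independent centered complex Gaussian variables with variances $\epsilon^2/S_\ell$, and
$$\mu_\ell=\theta_\ell(1+\Delta_\ell),\qquad\Delta_\ell=S_\ell^{-1}\sum_{m>n_0}\overline{w_{m,\ell}}\,\big(e_\ell(\tau_m)-w_{m,\ell}\big).$$

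*The size of $S_\ell$.* We have $\mathbb E\|\tilde f-\Pi_Kf\|^2\le CK^{d+1}/n$. Given a pilot with $\|\tilde f-\Pi_Kf\|\le1/K$, Lemma 2 shows that the $|w_{m,\ell}|^2$, $m>n_0$, are i.i.d. with mean $(1+O(1/K))\kappa_\ell^\circ$ and fourth moment $O(\ell^{-8\delta})$. Let $\Omega$ be the event that the pilot has this accuracy and that
$$|S_\ell/(n\kappa_\ell^\circ)-1|\le C/K\quad\text{for all }\ell\text{ in the blocks}.$$
Markov's inequality, applied with fourth moments to each $S_\ell$, gives
$$\mathbb P(\Omega^c)\le CK^{d+3}/n+C\ell_*K^4/n^2\le CK^{d+3}/n.$$

*The size of $\Delta_\ell$.* Given such a pilot, each summand in $\Delta_\ell$ has second moment $O(\ell^{-2\delta})$. By Lemma 2, its mean is
$$\mathbb E_f\big[\overline{w_\ell(\tilde f)}\,(w_\ell(\Pi_Kf)-w_\ell(\tilde f))\big]=O\big(\ell^{-2\delta}(\|\tilde f-\Pi_Kf\|+n^{-1/2})\big).$$
Hence $\mathbb E(|\Delta_\ell|^2\mathbf 1_\Omega)\le C(K^{d+1}+\ell^{2\delta})/n$. Summing over the blocks,
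$$\mathbb E\Big(\mathbf 1_\Omega\sum_\ell|\mu_\ell-\theta_\ell|^2\Big)\le\frac Cn\big(K^{d+1}+\ell_*^{2(\delta-s)_+}\big)=o(N^{-2s}).\tag{22}$$
Indeed $N^{-2s}=N^d/n$, and if $s<\delta$ then $2(\delta-s)<1$ and $\ell_*=o(n^{1/2})=o(N^d)$.

*The shrinkage.* On $\Omega$, the variances within a block are comparable, and each block has $K^4$ elements. By Bernstein's inequality and the Gaussian tail bound, (21) holds in a given block, with $u=1/K$ and $V=V_B$, except with conditional probability $Ce^{-cK^2}$. The loss is always $O(K^2)$, so the exceptional events, including $\Omega^c$, contribute $o(N^{-2s})$ to the risk. For large $n$, the final projection can only reduce the loss.

In each block $B$, apply Lemma 6 and bound the minimum by its value at $\lambda_B=\max_{\ell\in B}\lambda_\ell(T)$. By (22) and the triangle inequality, replacing $\mu$ by $\theta$ costs $o(N^{-2s})$. Since $\ell_*\ge T$, the squared bias, including the frequencies beyond $\ell_*$, is at most
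$$2T^{-2s}\sum_{\ell\ge K^4}\ell^{2s}|\theta_\ell|^2\le(M+o(1))^2T^{-2s}.$$
Here we used that the tails of the series $|f_0|_s^2$ tend to zero. Since $K^4=o(T)$, we have $\lambda_B-\lambda_\ell(T)=o(1)$ uniformly in $B$ and $\ell\in B$. So, on $\Omega$,
$$2\sum_B\lambda_B^2V_B\le\frac{2\epsilon^2}n\sum_\ell\frac{\lambda_\ell(T)^2}{\kappa_\ell^\circ}+o(T^d/n).$$
The frequencies below $K^4$ contribute $O(K^{4d}/n)$. Now (16) gives (ii). $\square$

### 6.5 Proof of Theorem 2

**The constant.** Inequality (15) does not use the degrees of the functions. With Lemma 1 and (11), it shows that $\kappa_*$ is Lipschitz on bounded subsets of $\mathbb L^2$. If $\kappa_*(f)=1$, then $Q_f=P_f$. Comparing means gives $\theta_\ell=\theta_\ell\gamma_\ell$, so $f$ is constant, because $|\gamma_\ell|<1$ for $\ell\neq0$.

Let $K=\lceil\log n\rceil$, $f^\circ=\Pi_Kf$ and $\ell\ge K^3$. Apply (10) to $e_\ell g\,dt$ minus a point mass $\gamma_\ell$ at $0$:
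$$\|A_\ell(f^\circ)-\gamma_\ell L(f^\circ)\|_{(10)}^2\le\sum_kb_k(f^\circ)|\gamma_{\ell+k}-\gamma_\ell|^2=o(\ell^{-2\delta}).$$
The last step uses $(A_g')$ for $|k|\le\sqrt\ell$, (14) for $\sqrt\ell<|k|\le\ell/2$, and (13) for $|k|>\ell/2$. Therefore, uniformly in $f$ and $\ell\ge K^3$,
$$\kappa_\ell(f^\circ)=\mathbb E_0\frac{|A_\ell(f^\circ)|^2}{A_0(f^\circ)}\sim|\Gamma|^2\ell^{-2\delta}\kappa_*(f).$$
We have
$$\int_0^1x^{2\delta}(1-x^s)^2dx=\frac{2s^2}{d(s+d)(2s+d)}.$$
Lemma 3 and a Riemann sum then give
$$R_n(f)\sim\min_{T>0}\Big\{M^2T^{-2s}+\frac{\epsilon^2}{n|\Gamma|^2\kappa_*(f)}\cdot\frac{4s^2\,T^d}{d(s+d)(2s+d)}\Big\},$$
which is (6).

**The upper bound in (7).** Let $\omega=\|f'\|$ and $\xi=(\epsilon\omega)^{-1}\int f'(dY-f\,dt)$, which is standard normal under $Q_f$. Put $D_u=(f^{\epsilon u}-f)/\epsilon$. Then $\|D_u\|\le\omega|u|$ and $D_u\to-uf'$ in $\mathbb L^2$. Now $\kappa_*(f)$ is the mean of $L(f)/A_0(f)$ under $Q_f$. So, for fixed $U$ and small $\epsilon$,
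$$\epsilon\,\kappa_*(f)\le\mathbb E\Big[\Big(\int_{-U}^Ug(\epsilon u)\exp\Big(\int D_u\,dW-\tfrac12\|D_u\|^2\Big)du\Big)^{-1}\Big].$$
The integral converges in probability to $g(0)\int_{-U}^Ue^{-u\omega\xi-u^2\omega^2/2}du$. Its inverse has a bounded second moment, by Jensen's inequality, so the expectations converge. Letting $U\to\infty$ gives
$$\limsup_{\epsilon\to0}\epsilon\,\kappa_*(f)\le\frac{\omega\,\mathbb Ee^{-\xi^2/2}}{\sqrt{2\pi}\,g(0)}=\frac\omega{2\sqrt\pi\,g(0)}.$$

**The lower bound in (7).** By the Cauchy–Schwarz inequality, $\kappa_*(f)\ge(\int\varphi\,dQ_f)^2/\int\varphi^2dP_f$ for any bounded statistic $\varphi$. Fix $K$ such that $\Pi_Kf$ has smallest period one. Take $\varphi=e^{-\xi^2/2}\mathbf 1_E$, where
$$E=\Big\{\sum_{k=1}^K|c_k-\theta_k|^2\le\epsilon\Big\}.$$
Then $\int\varphi\,dQ_f\to2^{-1/2}$.

Fix a small $t_0>0$ and condition on $\tau=t$. For $t_0\le|t|\le1/2$, the probability of $E$ is $O(\epsilon^2)$ by Chebyshev's inequality. For $|t|<t_0$, $\xi$ is normal with variance one and mean $m(t)/\epsilon$, where $m(t)=\langle f^t-f,f'\rangle/\omega\sim-\omega t$ as $t\to0$. Thus
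$$\int\varphi^2dP_f\le\int_{-t_0}^{t_0}3^{-1/2}e^{-m(t)^2/(3\epsilon^2)}g(t)\,dt+O(\epsilon^2)\sim\frac{\sqrt\pi\,g(0)\,\epsilon}\omega .$$
This proves (7). $\square$

### 6.6 Proof of Theorem 3

Put
$$\Lambda=\log(e/\epsilon),\qquad N_0=\sqrt\Lambda/\epsilon,\qquad N_1=(n/\epsilon^3)^{1/(2s+d)}.$$
The right side of (8) is $1/n+(N_0\vee N_1)^{-2s}$. Let $f_1(t)=2a\cos(2\pi t)$.

**The lower bound $1/n$.** Translating $f_1$ by $u$ has the same effect on the data as translating $g$. Since $\delta>3/2$,
$$\chi^2(g^u,g)\le\|g^u-g\|^2/\inf g\le Cu^2.$$
Le Cam's two-point bound with $u=cn^{-1/2}$ gives a risk of at least $c/n$.

**The coefficients $\kappa_\ell(f_1)$.** Write $c_1=|c_1|e_1(\phi)$ and $x=2a|c_1|/\epsilon^2$. Under $f_1$, the variable $x$ is independent of $\tau$. Given $(x,\tau)$, the difference $\phi-\tau$ has density $p_x(t)\propto e^{x\cos2\pi t}$. Let $\hat p_x(k)$ be the Fourier coefficients of $p_x$. Bayes' formula and Parseval's formula give
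$$\kappa_\ell(f_1)=\mathbb E\int_0^1\frac{|(e_\ell g)*p_x|^2}{g*p_x}\le C\sum_k|\gamma_{\ell+k}|^2m_k,\qquad m_k=\mathbb E|\hat p_x(k)|^2.\tag{23}$$
Shifting the contour of integration shows that, for $0\le u\le1$,
$$|\hat p_x(k)|\le e^{-|k|u+x(\cosh u-1)}\le e^{-|k|u+xu^2}.$$
Also $|c_1|\le a+\epsilon|z_1|$, so $2xu^2\le12a^2u^2/\epsilon^2+|z_1|^2/2$. Hence
$$m_k\le2\exp\big(12a^2u^2/\epsilon^2-2|k|u\big).$$

Taking $u=\epsilon$ gives $\sum_km_k\le C/\epsilon$. Next take $u=\epsilon\sqrt\Lambda\le1$, and write $\ell=yN_0$. Since $N_0\le e^{2\Lambda}$, we get for $|k|>\ell/2$
$$\ell^{2\delta}m_k\le2y^{2\delta}e^{(12a^2+4\delta-y)\Lambda}.$$
This is bounded for $y\ge y_0=24a^2+8\delta$. Splitting (23) at $|k|=\ell/2$ now gives
$$D=\sum_k\kappa_k(f_1)\le C/\epsilon,\qquad\kappa_\ell(f_1)\le C\ell^{-2\delta}/\epsilon\quad\text{for }\ell\ge y_0N_0.\tag{24}$$

**The nonparametric lower bounds.** Let $N=\lceil(y_0N_0)\vee N_1\rceil$. Use the prior (17) with $S=\{N+1,\dots,2N\}$, a fixed law for $\xi_\ell$, and $v_\ell=\alpha^2N^{-2s-1}$. Since $N\ge1/\epsilon$ and $s\ge\delta+1/2$, we have, for small $\alpha$,
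$$\rho\le1,\qquad\beta D\le CN^{-2s-1}\epsilon^{-3}\le CN^{-2\delta}/\epsilon.$$
By (24), the second term in (18) is at most $Cn\epsilon^{-3}N^{-2\delta}\le CN^{2s+1}$. The Bayes risk is therefore at least $c\alpha^2N^{-2s}$, with $c$ independent of $\alpha$.

Khintchine's inequality gives $\mathbb E\|h\|_{\mathbb L^p}^p\le(C\alpha N^{-s})^p$. By Section 2.2, $\mathbb P(f_1+h\notin\mathcal F)\le C\alpha^p$. After projection as in Section 6.4, this event contributes at most $C\alpha^{2+p}N^{-2s}$ to the Bayes risk. A small fixed $\alpha$ completes the lower bound in (8).

For (9), take $N=\lceil(n/\epsilon^2)^{1/(2s+d)}\rceil$. If $N^{2\delta}\le n$, the same argument applies with (19). Otherwise $N^{-2s}\le1/n$, and the two-point bound suffices.

**The upper bound in (9).** With this last $N$, estimate $\theta_\ell$ by $\hat c_\ell/\gamma_\ell$ for $|\ell|\le N$, and by zero otherwise. The risk is at most $C(N^{-2s}+\epsilon^2N^d/n+|f|_\delta^2/n)$, and $|f|_\delta$ is bounded on $\mathcal F$.

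**The upper bound in (8).** We may assume $n\ge2$. Put $U_m=c_{m,1}/|c_{m,1}|$. Then $U_m=e_1(\tau_m)V_m$, where $V_m$ is independent of $\tau_m$ and has the law of $(\theta_1+\epsilon z)/|\theta_1+\epsilon z|$, with $z$ standard complex Gaussian. Let $\nu_k(\theta_1)=\mathbb E\overline{V_m}^{\,k}$. By (2),
$$\mathbb E\big(c_{m,\ell}\overline{U_m}^{\,k}\big)=\theta_\ell\,\gamma_{\ell-k}\,\nu_k(\theta_1),\qquad\ell\ge2,\ k\ge0.\tag{25}$$
Each $k$ thus provides a separate deconvolution problem. We shall combine about $1/\epsilon$ of them.

*The size of $\nu_k$.* The inequality $|\arg(1+v)-\operatorname{Im}v|\le C|v|^2$ gives, whenever $|\theta_1|\ge a$,
$$|\nu_k(\theta_1)|\ge e^{-k^2\epsilon^2/(4a^2)}-Ck\epsilon^2/a^2.$$
Let $0\le k\le c_0N_0$ with $c_0\le a$. The first term is at least $e^{-\Lambda/4}$. If $c_0$ is small enough, the second is at most $e^{-\Lambda/4}/2$ for all $\epsilon\le1$. Hence
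$$|\nu_k|^{-2}\le C\ \text{ for }k\le c_0/\epsilon,\qquad|\nu_k|^{-2}\le C\min(k,1/\epsilon)^{1/2}\ \text{ for }1\le k\le c_0N_0.\tag{26}$$

*Estimation of $\nu_k$.* Build $\tilde\theta_1$ from the first half of the sample. Its argument is that of the empirical mean of $c_{m,1}/\gamma_1$. Its squared modulus is the larger of $a^2$ and the empirical mean of $|c_{m,1}|^2-\epsilon^2$. The mean squared errors of the argument and of the modulus are $O(1/n)$ and $O(\epsilon^2/n)$ respectively.

The function $\nu_k$ is $k$-Lipschitz in the argument. It is $(C/\epsilon)$-Lipschitz in the modulus, by the total variation bound for Gaussian shifts. So $\tilde\nu_k=\nu_k(\tilde\theta_1)$ obeys (26), and
$$\mathbb E|\tilde\nu_k-\nu_k(\theta_1)|^2\le Ck^2/n.\tag{27}$$

*The estimator.* Let $Q=\lceil c_0/\epsilon\rceil$. For $2\le\ell\le(c_0N_0)\vee N_1$, let $\hat\theta_\ell$ be the mean of $c_{m,\ell}G_\ell(U_m)$ over the second half of the sample, where
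$$G_\ell(U)=\frac{\overline U^{\,\ell}}{\tilde\nu_\ell}\quad\text{if }\ell\le c_0N_0,\qquad G_\ell(U)=\frac1Q\sum_{k=0}^{Q-1}\frac{\overline U^{\,k}}{\gamma_{\ell-k}\tilde\nu_k}\quad\text{if }\ell>c_0N_0.$$
Use $\hat c_\ell/\gamma_\ell$ for $\ell=0,1$, and zero for the remaining positive frequencies.

*The risk.* In both cases $k\le\ell$. By (25)–(27), the squared bias of $\hat\theta_\ell$ given the first half has expectation at most $C\ell^{5/2}|\theta_\ell|^2/n$. These terms sum to $O(1/n)$. The conditional variance is at most $C(\epsilon^2+|\theta_\ell|^2)\,\mathbb E|G_\ell(U)|^2/n$.

For $\ell\le c_0N_0$, (26) shows that the variances sum to at most $C(\epsilon^{3/2}N_0+1)/n\le C/n$.

For $\ell>c_0N_0$, write $U=e_1(\phi)$. The density of $\phi$ is bounded by $\sup g$, so Parseval's formula gives
$$\mathbb E|G_\ell(U)|^2\le C\ell^{2\delta}/Q\le C\epsilon\,\ell^{2\delta}.$$
These frequencies occur only if $N_1>c_0N_0$. Their variances then sum to at most $C(\epsilon^3N_1^d+1)/n=C(N_1^{-2s}+1/n)$.

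The truncation error is at most $C(N_0\vee N_1)^{-2s}$. Adding these bounds proves (8). $\square$

## References

- Abbe, E., Bendory, T., Leeb, W., Pereira, J., Sharon, N., Singer, A. (2019). Multireference alignment is easier with an aperiodic translation distribution. *IEEE Transactions on Information Theory*, 65, 3565–3584.
- Bigot, J., Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Annals of Statistics*, 38, 2422–2464.
- Bigot, J., Gadat, S., Marteau, C. (2010). Sharp template estimation in a shifted curves model. *Electronic Journal of Statistics*, 4, 994–1021.
- Bigot, J., Gendre, X. (2013). Minimax properties of Fréchet means of discretely sampled curves. *Annals of Statistics*, 41, 923–956.
- Carroll, R., Ruppert, D., Stefanski, L., Crainiceanu, C. (2006). *Measurement Error in Nonlinear Models*, 2nd ed. Chapman and Hall, Boca Raton.
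- Cavalier, L., Tsybakov, A. (2002). Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields*, 123, 323–354.
- Chesneau, C., Fadili, J. (2009). A note on adaptive wavelet estimation in a shifted curves model via block thresholding. Preprint hal-00421743.
- Dalalyan, A. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Mathematical Methods of Statistics*, 16, 42–62.
- Dou, Z., Fan, Z., Zhou, H. (2024). Rates of estimation for high-dimensional multireference alignment. *Annals of Statistics*, 52, 261–284.
- Gill, R., Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.
- Golubev, G. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory of Probability and its Applications*, 36, 152–157.
- Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press, Cambridge.
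- Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12, 211–227.
- Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 120–133.
- Sigworth, F. (1998). A maximum-likelihood approach to single-particle image refinement. *Journal of Structural Biology*, 122, 328–339.
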